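\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label=(\roman*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cX}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\pto}{\overset{\mathcal P}{\longrightarrow}}
\newcommand{\dto}{\overset{\mathcal D}{\longrightarrow}}

\title{Estimating functions for jump-diffusions: necessary and sufficient conditions for rate optimality and efficiency}
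\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ergodic diffusion with finite-activity jumps is observed at high frequency over a growing time span. For approximate martingale estimating functions that are merely measurable in the data, necessary and sufficient conditions for rate optimality and for efficiency are obtained, with a parameter of any dimension. The score function is covered, which answers a question of Jakobsen and S{\o}rensen, and the exact maximum likelihood estimator is shown to be efficient however slowly the sampling step tends to zero. For smooth estimating functions, their sufficient conditions for rate optimality, derived for a three-dimensional parameter, are reduced to two equations valid in every dimension. These are also necessary when the set of possible jumps does not depend on the parameter. The limit law can have a compound Poisson component. The models in which a smooth estimating function can be rate optimal are identified.

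{\bf Running title:} Sharp conditions for jump-diffusion estimators.
\end{abstract}

\section{Introduction}
Many quantities that evolve in continuous time combine small persistent fluctuations with occasional abrupt moves. Asset prices are the standard example \cite{merton,kou}, and jump-diffusions are the standard model. Since the transition densities are seldom explicit, many competing estimators are in use for discrete-time data. One would like to decide from the form of an estimating equation whether its solution is as accurate as the data permit. \medskip

Most of the literature examines one estimator at a time. Threshold contrast functions are studied in \cite{SY,OY,GLM,NKU}, Gaussian quasi-likelihoods in \cite{masuda}, and density expansions in \cite{yu}. For a known jump mechanism, the contrast function of \cite{AG} estimates drift and diffusion parameters without a restriction on how fast the sampling step decreases. Local asymptotic normality with unknown drift, diffusion and jump parameters is proved in \cite{OU}, under sampling conditions stronger than $n\Delta_n^2\to0$. For the exact likelihood of diffusions without jumps, see \cite{DF,nguyen}. \medskip

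We consider a process with values in an open interval $\cX$ that solves
\begin{equation}\label{sde}
dX_t=a(X_t,\theta)\,dt+b(X_t,\beta)\,dW_t+\int_\RR c(X_{t-},z,\theta)\,N^\theta(dt,dz).
\end{equation}
The parameter $\theta=(\alpha,\beta)$ lies in an open set $\Theta=\Theta_1\times\Theta_2\subseteq\RR^{d_1}\times\RR^{d_2}$, and $d=d_1+d_2$. Thus $\beta$ collects the coordinates that enter the diffusion coefficient. Either block may be absent. We observe $X_i^n=X_{i\Delta_n}$, $0\le i\le n$, under a true value $\theta_0$, where $\Delta_n\to0$ and $n\Delta_n\to\infty$. Estimators are roots of
\begin{equation}\label{Gn}
G_n(\theta)=\frac1{n\Delta_n}\sum_{i=1}^n g(\Delta_n,X_i^n,X_{i-1}^n,\theta),
\end{equation}
where $g=(g_\alpha,g_\beta)$ has conditional mean zero, exactly or approximately. \medskip

The closest work is that of Jakobsen and S{\o}rensen \cite{JS}, which builds on the theory for continuous diffusions in \cite{jacobsen,sorensen}. For $g$ smooth in all its arguments, their Theorem~3.2 gives asymptotic normality at rate $\sqrt{n\Delta_n}$. Their Theorem~4.5 raises the rate for $\beta$ to $\sqrt n$ when $d_1=2$, $d_2=1$ and $\beta$ enters only $b$. It requires $g_\beta$ and some of its derivatives to vanish at states reached by as many as four consecutive jumps, and the authors point out that the conditions become more involved as the dimension grows. They expect that good estimators must satisfy conditions of this kind, but prove no converse. They also ask whether the theory can be extended to the score function, which is not smooth in their sense. \medskip

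We settle these points. Theorem~\ref{main} requires no regularity of $g$ in the data or in the sampling step. It shows that rate optimality is equivalent to the non-degeneracy of one matrix. Efficiency is equivalent to $g$ behaving like the Gaussian quasi-score on intervals without a jump, and like the score of the jump law on intervals with one jump. Theorem~\ref{mle} applies this to the score function and proves efficiency of the global maximum likelihood estimator. These two results need uniform ellipticity and a regular family of jump laws, in addition to the model assumptions of \cite{JS}. \medskip

For smooth $g$ these additions are not needed. Theorem~\ref{smooth} contains Theorem~4.5 of \cite{JS}. It holds in every dimension, under two equations that involve at most one jump. The limit depends on $\lim n\Delta_n^2$, and need not be normal when this limit is finite and positive. When the set of possible jumps is fixed, Theorem~\ref{nec} shows that the two equations are necessary, and Theorem~\ref{bound} gives the information bound within the smooth class. Only states from which small jumps are impossible contribute to it. \medskip

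Several tools are borrowed. The efficiency criterion rests on the projection argument of Godambe and Heyde \cite{GH}. We write the score as the conditional mean of a complete-data score, as in \cite{louis}, and use the density formula of \cite{DF} between jumps. The tails of the likelihood ratio are treated by the method of \cite{IH}. Sobolev inequalities, and expansion in one parameter block at a time, are familiar from \cite{yoshida}. What makes the score accessible is that we apply the Sobolev inequality to random fields weighted by the likelihood ratio. The function $g(\,\cdot\,,\theta)$ then has to be controlled only under the law with the same parameter $\theta$. Moreover, only second moments of $g$ enter, so that the dimension plays no role. \medskip

Section~\ref{prelim} sets out notation and assumptions. Section~\ref{general} treats general estimating functions and maximum likelihood, and Section~\ref{optimal} treats the smooth class. The proofs are in Section~\ref{proofs}, with auxiliary results in Appendix~\ref{aux}.

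\section{Preliminaries}\label{prelim}
A star denotes transposition, and $v^{\otimes2}=vv^\star$. Gradients are row vectors. We write $\Delta=\Delta_n\le1$, $T=n\Delta_n$, and
\[
\delta_n=\operatorname{diag}(\sqrt T\,I_{d_1},\sqrt n\,I_{d_2}),\qquad
\nabla=(\partial_\alpha,\sqrt\Delta\,\partial_\beta),\qquad
\Sigma_nf(\theta)=\sum_{i=1}^nf(\Delta,X_i^n,X_{i-1}^n,\theta).
\]
The array of all derivatives of order $k$ is written $\partial^kf$ or $\nabla^kf$. Generic constants $C$ do not depend on $n$ or $\Delta$. The symbol $R(x)$ stands for a generic bound $C(1+|x|)^C$, and $R(x,y)$ is used in the same way. Unless otherwise stated, bounds involving $\theta$ are uniform on compact subsets of $\Theta$. The class $\cC^\infty_{\rm pol}$ consists of the smooth functions whose derivatives of all orders have polynomial growth in $x,y,z$, uniformly in $t$ and locally uniformly in $\theta$.

Expectation for the process started at $x$ is denoted by $\EE_x^\theta$. Within it, $f$ stands for $f(\Delta,X_\Delta,X_0,\theta)$. An omitted parameter equals $\theta_0$, unless the context specifies another value.

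\subsection{Model}
In \eqref{sde}, $W$ is a Wiener process and $N^\theta$ is a Poisson random measure with intensity $dt\,\nu_\theta(dz)$, where $\nu_\theta(\RR)<\infty$ and $\nu_\theta(\{0\})=0$. They are independent of each other and of $X_0$. It is understood that, from any starting point, neither the diffusion nor the jumps take the process out of $\cX$. The following is Assumption~2.2 of \cite{JS}. It is in force throughout.

\begin{assumption}\label{model}
The functions $a,b,c$ belong to $\cC^\infty_{\rm pol}$, and the following holds for every $\theta$.
\begin{enumerate}
\item $b^2>0$ on $\cX$.
\item In the variable $x$, the functions $a,b$ have a Lipschitz constant $C_\theta$, and $c$ has the Lipschitz constant $C_\theta(1+|z|^{C_\theta})$.
\item $\sup_t\EE|X_t|^r<\infty$ for all $r\ge1$.
\item There is an invariant law $\pi_\theta$ with moments of all orders, and $t^{-1}\int_0^tf(X_u)\,du\to\pi_\theta(f)$ in probability for all $f\in L^1(\pi_\theta)$.
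\item $\nu_\theta(dz)=q(z,\theta)\tilde\nu(dz)$, where $\tilde\nu$ is $\sigma$-finite and $q$ is $\cC^2$ in $\theta$. Locally uniformly in $\theta$, the functions $|\partial^j_{\theta_k}q|$, $j=0,1,2$, are dominated by a function of $z$ with $\tilde\nu$-moments of all orders.
\end{enumerate}
\end{assumption}

Let $\tau_\theta(x,z)=x+c(x,z,\theta)$, and let $F_\theta(x,\cdot)$ be the image of $\nu_\theta$ under $c(x,\cdot,\theta)$. The generator, which acts on the variable $y$, is
\[
\cL_\theta f(y)=a(y,\theta)f'(y)+\tfrac12b^2(y,\beta)f''(y)+\int\big(f(y+w)-f(y)\big)F_\theta(y,dw).
\]
Let $J$ be the number of points of $N^\theta$ in $(0,\Delta]\times\RR$. Their times are $t_1<t_2<\cdots$, their marks are $z_j$, and the resulting jumps of $X$ are $w_j$.

We shall use two consequences of Assumption~\ref{model}. First,
\begin{equation}\label{lln}
\frac1n\sum_{i=1}^nf(X_{i-1}^n)\pto\pi(f)\qquad\text{for continuous $f$ with $|f|\le R$.}
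\end{equation}
For smooth $f$ with compact support this is \cite[Lemma~2.3]{JS}, and (iii) permits approximation. Second, $\pi_\theta$ has full support in $\cX$. Indeed, a diffusion with $b^2>0$ visits any open subinterval with positive probability, and with positive probability no jump intervenes.

The next assumption is needed only for the results of Section~\ref{general}.

\begin{assumption}\label{regular}\leavevmode
\begin{enumerate}
\item $\cX=\RR$ and $b>0$. The functions $b$, $1/b$, $\partial_x^2b$ and the constants $C_\theta$ are bounded, locally uniformly in $\theta$.
\item $F_\theta(x,dw)=\varphi(x,w,\theta)\eta_x(dw)$ for a kernel $\eta$ with $\eta_x(\{0\})=0$. The function $\varphi$ is positive, measurable and $\cC^\infty$ in $\theta$, and
\[
\int|\partial_\theta^k\log\varphi(x,w,\theta)|^rF_\theta(x,dw)\le R(x)\qquad\text{for all }k,r\ge1.
\]
\end{enumerate}
\end{assumption}

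When $c=z$, part (ii) admits Gaussian, double exponential and gamma jump sizes with unknown parameters and intensity. It also admits laws on a fixed finite set. Put $\psi=(\partial_\alpha\log\varphi)^\star$ and $\cI=\operatorname{diag}(\cI_1,\cI_2)$, where
\[
\cI_1=\int\Big(\frac{(\partial_\alpha a)^\star\partial_\alpha a}{b^2}+\int\psi^{\otimes2}F(x,dw)\Big)\pi(dx),\qquad
\cI_2=\int\frac{(\partial_\beta b^2)^\star\partial_\beta b^2}{2b^4}\,d\pi.
\]

\subsection{Estimating Functions}
A \emph{$G_n$-estimator} is a statistic $\hat\theta_n$ with $\PP(G_n(\hat\theta_n)=0)\to1$. An estimator is \emph{rate optimal} if $\delta_n(\hat\theta_n-\theta_0)=O_P(1)$, and \emph{efficient} if $\delta_n(\hat\theta_n-\theta_0)\dto\cN_d(0,\cI^{-1})$. These are the rates and the information proposed in \cite{JS} and established, in their setting, in \cite{OU}. We consider two classes of $\RR^d$-valued functions $g$.

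\begin{assumption}[general class]\label{rough}
The function $g(\Delta_n,y,x,\theta)$ is Borel in $(y,x)$ and $\cC^\infty$ in $\theta$.
\begin{enumerate}
\item $\EE_x^\theta|\nabla^kg|^2\le\Delta R(x)$ for every $k\ge0$.
\item Either $m(x,\theta)=\EE_x^\theta g$ vanishes identically, or $|m|+|\nabla m|\le\Delta^\kappa R(x)$ for some $\kappa$ with $n\Delta_n^{2\kappa-1}\to0$.
\end{enumerate}
\end{assumption}

For smooth $g$ define, with all integrands evaluated at $(0,x,x,\theta)$,
\[
A(\theta)=\int(\cL_{\theta_0}-\cL_\theta)g\,d\pi,\qquad
B(\theta)=-\int\partial_{\theta'}\cL_{\theta'}g\big|_{\theta'=\theta}\,d\pi_\theta,\qquad
C(\theta)=\int\cL_\theta(g^{\otimes2})\,d\pi_\theta.
\]

\begin{assumption}[smooth class]\label{smoothg}
The function $g(t,y,x,\theta)$ belongs to $\cC^\infty_{\rm pol}$ for $t$ in a neighbourhood of $[0,\max_n\Delta_n]$.
\begin{enumerate}
\item Either $\EE_x^\theta g$ vanishes identically, or $|\EE_x^\theta g|\le\Delta^{\kappa_0}R(x)$ for each fixed $\theta$, where $\kappa_0\ge2$ and $n\Delta_n^{2\kappa_0-2}\to0$.
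\item $A(\theta)\ne0$ for $\theta\ne\theta_0$, and $B=B(\theta_0)$ is invertible.
\end{enumerate}
\end{assumption}

We take the following from Lemmas~2.7 and 5.1 and Theorem~3.2(i) of \cite{JS}. The proofs given there do not use invertibility of $C(\theta_0)$.

\begin{proposition}\label{known}
Under Assumption~\ref{smoothg},
\begin{equation}\label{diag}
g(0,x,x,\theta)=0,\qquad(\partial_t+\cL_\theta)g(0,x,x,\theta)=0.
\end{equation}
A consistent $G_n$-estimator exists, and it is eventually unique in each compact convex neighbourhood of $\theta_0$. The fields $\partial_\theta G_n$ and $T^{-1}\Sigma_ng^{\otimes2}$ converge in probability, locally uniformly, to continuous limits whose values at $\theta_0$ are $B=\partial_\theta A(\theta_0)$ and $C(\theta_0)$. Finally, $\sqrt T\,G_n(\theta_0)\dto\cN_d(0,C(\theta_0))$.
\end{proposition}

By Taylor's formula, every consistent $G_n$-estimator then satisfies
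\begin{equation}\label{slow}
\sqrt T(\hat\theta_n-\theta_0)\dto\cN_d\big(0,B^{-1}C(\theta_0)(B^\star)^{-1}\big).
\end{equation}

\section{General asymptotic theory}\label{general}
An estimating function will be compared with the random vector
\[
\ell=\ell^0(X_\Delta,X_0)\one_{\{J=0\}}+\begin{pmatrix}\psi(X_{t_1-},w_1)\\0\end{pmatrix}\one_{\{J=1\}},
\]
where, with the coefficients evaluated at $x$,
\[
\ell^0(y,x)=\begin{pmatrix}(\partial_\alpha a)^\star(y-x)/b^2\\[0.3em]
(\partial_\beta b^2)^\star\big((y-x)^2-\Delta b^2\big)/(2b^4\sqrt\Delta)\end{pmatrix}.
\]
Let $\EE_\pi$ refer to the stationary process under $\theta_0$, and put
\[
S_n=\Delta^{-1}\EE_\pi(g\ell^\star),\qquad C_n=\Delta^{-1}\EE_\pi(g^{\otimes2}).
\]

\begin{theorem}\label{main}
Let Assumptions~\ref{model}, \ref{regular} and \ref{rough} hold.
\begin{enumerate}
\item If
\begin{equation}\label{S}
\liminf_{n\to\infty}|\det S_n|>0,
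\end{equation}
then a rate optimal $G_n$-estimator $\hat\theta_n$ exists. Any two such estimators agree with probability tending to one, and
\[
\delta_n(\hat\theta_n-\theta_0)=S_n^{-1}\sqrt T\,G_n(\theta_0)+o_P(1).
\]
\end{enumerate}
Suppose in addition that $\liminf\det C_n>0$ and that
\begin{equation}\label{lind}
\Delta^{-1}\EE_\pi\big(|g|^2\one_{\{|g|>\varepsilon\sqrt T\}}\big)\to0\qquad\text{for all }\varepsilon>0.
\end{equation}
\begin{enumerate}[resume]
\item A rate optimal $G_n$-estimator exists if and only if \eqref{S} holds.
\item In that case,
\[
C_n^{-1/2}S_n\delta_n(\hat\theta_n-\theta_0)\dto\cN_d(0,I_d),
\]
and $S_n$ and $C_n$ may be replaced by $-\nabla G_n(\hat\theta_n)$ and $T^{-1}\Sigma_ng^{\otimes2}(\hat\theta_n)$.
\item Let $\cI$ be invertible. An efficient $G_n$-estimator exists if and only if there are deterministic matrices $M_n$ such that
\begin{equation}\label{eff}
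\Delta^{-1}\EE_\pi|g-M_n\ell|^2\to0.
\end{equation}
\end{enumerate}
\end{theorem}

Condition \eqref{lind} holds if $\EE_x|g|^4\le\Delta R(x)$. The uniqueness in (i) is local, since it concerns rate optimal roots. For the likelihood we also obtain a global result. Let $p(\Delta,y,x,\theta)$ be the transition density, in the version that is smooth in $\theta$ (Lemma~\ref{density}), and let $s=(\nabla\log p)^\star$.

\begin{theorem}\label{mle}
Let Assumptions~\ref{model} and \ref{regular} hold, and let $\cI$ be invertible.
\begin{enumerate}
\item The score function $g=s$ satisfies all the conditions of Theorem~\ref{main}, including \eqref{eff} with $M_n=I_d$.
\item Suppose that $\Theta$ is convex, that $b(\cdot,\beta)=b(\cdot,\beta_0)$ only for $\beta=\beta_0$, and that the pair $(a,F)$ at $(\alpha,\beta_0)$ equals the pair at $\theta_0$ only for $\alpha=\alpha_0$. Let $K\subset\Theta$ be a compact neighbourhood of $\theta_0$. Then every measurable maximiser of $\Sigma_n\log p(\theta)$ over $K$ is efficient.
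\end{enumerate}
\end{theorem}

The only sampling conditions in Theorem~\ref{mle} are $\Delta_n\to0$ and $n\Delta_n\to\infty$.

\begin{example}\label{abs}
Absolute moments were used to separate volatility from jumps for L\'evy processes in \cite{AS}. In \eqref{sde}, let $d_1=0$, $d_2=1$, $\cI_2>0$, and
\[
g=\partial_\beta b(x,\beta)\big(|y-x|-\EE_x^\theta|X_\Delta-x|\big).
\]
Since $\EE_x^\theta|X_\Delta-x|^r\le\Delta R(x)$ for $r\ge2$, Assumption~\ref{rough} holds by Lemma~\ref{moments}(i), and so does \eqref{lind}. With $\mu_1=\EE|W_1|$, conditioning on $J$ gives
\[
S_n\to\mu_1\int(\partial_\beta b)^2d\pi,\qquad
C_n\to\int(\partial_\beta b)^2\Big((1-\mu_1^2)b^2+\int w^2F(x,dw)\Big)\pi(dx).
\]
So $\beta$ is estimated at rate $\sqrt n$ without a jump filter. When the jumps are Gaussian, Theorem~\ref{bound} shows that no member of the smooth class achieves this.
\end{example}

\section{Rate optimality and efficiency in the smooth class}\label{optimal}
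Let $\cM_1(x,\theta)$ be the closure in $\cX$ of $\tau_\theta(x,\operatorname{supp}\nu_\theta)$. Let $\cM_2(x,\theta)$ be the union of the sets $\cM_1(y,\theta)$ over $y\in\cM_1(x,\theta)$. These are the states accessible from $x$ by one and by two jumps.

\subsection{Limit distribution}
\begin{condition}\label{cond}
For all $x\in\cX$, $\theta=(\alpha,\beta)\in\Theta$ and $\tilde\alpha\in\Theta_1$,
\[
\partial_yg_\beta(0,x,x,\theta)=0,\qquad g_\beta(0,y,x,\theta)=0\quad\text{for }y\in\cM_1(x,(\tilde\alpha,\beta)).
\]
\end{condition}

The first equation is Jacobsen's condition \cite{jacobsen,sorensen}. Let $B_1$ and $B_2$ be the diagonal blocks of $B$, and let $D_1$ be the upper left block of $C(\theta_0)$. Put $\gamma(y,x)=g_\beta(0,y,x,\theta_0)$, let primes denote derivatives in $y$, and write $\tau=\tau(x,z)$. Define
\begin{align*}
D_2&=\frac12\int b^4(x)\gamma''(x,x)^{\otimes2}\,\pi(dx),\\
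D_3&=\frac12\iint\big(b^2(x)(\partial_x\tau)^2+b^2(\tau)\big)\gamma'(\tau,x)^{\otimes2}\,\nu(dz)\pi(dx).
\end{align*}
Let $\Pi$ be the image of $\frac12\pi(dx)\nu(dz)\nu(dz')$ under $\gamma(\tau(\tau(x,z),z'),x)$. Finally, for $0<\lambda<\infty$ put
\[
e_\lambda(r)=\lambda\big(e^{ir/\sqrt\lambda}-1-ir/\sqrt\lambda\big),\qquad e_0(r)=0,\qquad e_\infty(r)=-r^2/2.
\]

\begin{theorem}\label{smooth}
Let Assumptions~\ref{model} and \ref{smoothg} and Condition~\ref{cond} hold. Then $B_1$ and $B_2$ are invertible, and every consistent $G_n$-estimator is rate optimal. If $n\Delta_n^2\to\lambda\in[0,\infty]$, then
\[
\begin{pmatrix}\sqrt{n\Delta_n}(\hat\alpha_n-\alpha_0)\\ \sqrt n(\hat\beta_n-\beta_0)\end{pmatrix}
\dto-\begin{pmatrix}B_1^{-1}Y_1\\B_2^{-1}(Y_2+Y_3)\end{pmatrix},
\]
where $Y_1,Y_2,Y_3$ are independent and
\[
Y_1\sim\cN_{d_1}(0,D_1),\qquad Y_2\sim\cN_{d_2}(0,D_2+D_3),\qquad
\EE e^{iv^\star Y_3}=\exp\int e_\lambda(v^\star y)\,\Pi(dy).
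\]
If $\lambda\in\{0,\infty\}$, or if $\Pi$ is concentrated at $0$, then the limit is normal and
\begin{equation}\label{var}
(n\Delta_n^2)^{-1}\Sigma_ng_\beta^{\otimes2}(\hat\theta_n)\pto\operatorname{Var}(Y_2+Y_3).
\end{equation}
\end{theorem}

Condition~4.4 of \cite{JS} implies Condition~\ref{cond}, and it forces $D_3=0$ and $Y_3=0$. The limit is then the same for all $\lambda$. Their Theorem~4.5, including its variance estimator, follows by passing to subsequences and using Proposition~\ref{known}. No condition on the $\alpha$-derivatives of $\partial_y^2g_\beta$ or $\partial_tg_\beta$ is needed. Such conditions appear in \cite{JS} and, without jumps, in \cite[Theorem~3.2]{sorensen}.

\begin{example}
Let $dX_t=-\alpha X_t\,dt+\sqrt\beta\,dW_t+dP_t$, where $\alpha,\beta>0$ and $P$ is a Poisson process of unit intensity. With $w=y-x$, let $g$ be obtained from $(xw,\,w^2(1-w))^\star$ by subtracting its conditional mean, which is an explicit polynomial in $x$. Then $B_2=-1$, $D_2=2\beta_0^2$, $D_3=\beta_0$, and $\Pi$ has mass $\frac12$ at $-4$. For $0<\lambda<\infty$,
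\[
\sqrt n(\hat\beta_n-\beta_0)\dto Y_2-4\lambda^{-1/2}(P_{\lambda/2}-\lambda/2),
\]
with independent terms. The limit is $\cN(0,2\beta_0^2+\beta_0)$ for $\lambda=0$, and $\cN(0,2\beta_0^2+\beta_0+8)$ for $\lambda=\infty$. The reason is that about $n\Delta_n^2/2$ sampling intervals contain two jumps, and each of them shifts $\sqrt n\,\hat\beta_n$ by about $-4(n\Delta_n^2)^{-1/2}$.
\end{example}

\subsection{Necessity}
For the rest of this section, suppose that $\cM_1(x,\theta)=\cM_1(x)$ does not depend on $\theta$. This is so whenever the measures $F_\theta(x,\cdot)$, $\theta\in\Theta$, are equivalent. Let $\hat\theta_n$ be a consistent $G_n$-estimator.

\begin{theorem}\label{nec}
Let Assumption~\ref{smoothg} hold for every choice of $\theta_0\in\Theta$. The following are equivalent.
\begin{enumerate}
\item $\hat\theta_n$ is rate optimal for every $\theta_0$.
\item $\sqrt{n\Delta_n}(\hat\beta_n-\beta_0)\pto0$ for every $\theta_0$.
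\item $C(\theta)$ has rank $d_1$ for every $\theta$.
\item Each point of $\Theta$ has a product neighbourhood on which $M(\theta)g$ satisfies Condition~\ref{cond}, for some smooth family of invertible matrices $M(\theta)$.
\end{enumerate}
\end{theorem}

Multiplication by $M(\theta)$ leaves the roots unchanged, so it cannot be left out of a necessary condition.

\subsection{Efficiency and small jumps}
Let $\cO$ be the set of $x\in\cX$ for which there is an $\varepsilon>0$ such that
\[
\cM_1(x')\cap\{y:0<|y-x'|<\varepsilon\}=\emptyset\qquad\text{whenever }|x'-x|<\varepsilon.
\]
This set is open. Suppose that $\cI_2$ is finite, and let $\cI_\cO$ be the integral defining $\cI_2$, restricted to $\cO$.

\begin{theorem}\label{bound}
Let Assumption~\ref{smoothg} hold.
\begin{enumerate}
\item If $\sqrt{n\Delta_n}(\hat\beta_n-\beta_0)\pto0$, then $\cI_\cO$ is invertible.
\item Let Condition~\ref{cond} hold and $n\Delta_n^2\to\lambda$. The limit law of $\sqrt n(\hat\beta_n-\beta_0)$ has covariance matrix at least $\cI_\cO^{-1}$. It equals $\cN_{d_2}(0,\cI_2^{-1})$ if and only if, for some matrix $M$ and all $x$,
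\begin{align*}
\gamma''(x,x)&=M\,\partial_\beta b^2(x)^\star/b^4(x),\\
\gamma'(y,x)&=0\quad\text{for }y\in\cM_1(x),\\
\gamma(y,x)&=0\quad\text{for }y\in\cM_2(x),\text{ in case }\lambda>0.
\end{align*}
\item Let $\cI_\cO$ and $B_1$ be invertible and $n\Delta_n^2\to0$. Then $g_\beta$ can be replaced so that Assumption~\ref{smoothg} and Condition~\ref{cond} hold on a neighbourhood of $\theta_0$, and the covariance matrix in (ii) is arbitrarily close to $\cI_\cO^{-1}$.
\end{enumerate}
\end{theorem}

If $c=z$ and $0\in\operatorname{supp}\nu$, then $\cO$ is empty. This includes the jump laws of \cite{merton,kou}. In such models no function in the smooth class estimates $\beta$ faster than $\sqrt{n\Delta_n}$. It was noticed in \cite{JS} that their sufficient conditions can be incompatible. Part (i) shows that the obstruction applies to the whole class.

\section{Proofs}\label{proofs}
\subsection{Main Lemmas}
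Assumption~\ref{regular} is in force in Lemmas~\ref{density}--\ref{hell}. In Lemma~\ref{density}(ii), $\ell$ is formed with the parameter $\theta$.

\begin{lemma}\label{density}
For every $\Delta\in(0,1]$ there is a positive transition density $p$, measurable in $(y,x)$ and $\cC^\infty$ in $\theta$. Moreover:
\begin{enumerate}
\item $\EE_x^\theta s=0$, and $\EE_x^\theta|\nabla^kp/p|^r+\EE_x^\theta|\nabla^k\log p|^r\le\Delta R(x)$ for $k\ge1$, $r\ge2$.
\item $\EE_x^\theta|s-\EE_x^\theta(\ell\mid X_\Delta)|^2\le\Delta^2R(x)$.
\item $\Delta^{-1}\EE_\pi\ell^{\otimes2}\to\cI$ and $\Delta^{-1}\EE_\pi|s-\ell|^2\to0$ as $\Delta\to0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{array}
If $f_n$ are Borel functions with $|f_n|\le R$, then $n^{-1}\sum_{i=1}^nf_n(X_{i-1}^n)-\pi(f_n)\pto0$.
\end{lemma}

Put $\theta_u=\theta_0+\delta_n^{-1}u$ and $H_n(u)=\sqrt T\,G_n(\theta_u)$, and note that $\partial_u=T^{-1/2}\nabla$. Let $\mathbf P_u$ be the law of the sample when $X_0$ keeps its law and the transitions have parameter $\theta_u$. Its expectation is $\mathbf E_u$, and its density with respect to $\mathbf P_0$ is
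\[
Z_n(u)=\exp\big(\Sigma_n\log p(\theta_u)-\Sigma_n\log p(\theta_0)\big).
\]
Define
\[
\Omega_n=\Big\{\sum_{i=1}^n(1+|X_{i-1}^n|)^{m_0}\le Ln\Big\}.
\]
For each $m_0$, $\sup_n\PP(\Omega_n^c)\to0$ as $L\to\infty$. Statements in probability may therefore be proved on $\Omega_n$, with $m_0$ large and $L$ arbitrary but fixed.

\begin{lemma}\label{moments}
Let $g$ satisfy Assumption~\ref{rough}, except possibly part (ii).
\begin{enumerate}
\item The function $\bar g=g-m$ satisfies Assumption~\ref{rough}. Moreover, $\EE_x^\theta\nabla\bar g=-\EE_x^\theta(gs^\star)$, and $|\EE_x^\theta\nabla^k\bar g|\le\Delta R(x)$ for all $k$.
\item Let $m=0$, let $K\subset\Theta$ be compact, and let $k\ge0$. If $m_0$ is large enough, then
\begin{equation}\label{Hk}
\sup_{u:\,\theta_u\in K}\big\|\one_{\Omega_n}\partial_u^kH_n(u)\big\|_{L^2(\mathbf P_u)}\le C\min(1,T^{(1-k)/2}).
\end{equation}
For $g=s$ we have $H_n=(\partial_u\log Z_n)^\star$, and $L^2$ may be replaced by any $L^r$.
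\end{enumerate}
\end{lemma}

In particular, $\Xi_n(u)=1+\sum_{j=1}^d|\partial_u^j\log Z_n(u)|$ satisfies
\begin{equation}\label{Xi}
\sup_{u:\,\theta_u\in K}\mathbf E_u\big(\one_{\Omega_n}\Xi_n(u)^{2d}\big)\le C,\qquad
|\partial_u^kZ_n^r|\le CZ_n^r\,\Xi_n^d\quad(k\le d,\ 0<r\le1),
\end{equation}
where the second bound is the chain rule.

\begin{lemma}\label{local}
Under Assumption~\ref{rough}, $H_n(0)=T^{-1/2}\Sigma_n\bar g(\theta_0)+o_P(1)=O_P(1)$. For every cube $Q$ centred at $0$,
\[
\sup_{u\in Q}|\partial_uH_n(u)+S_n|\pto0,\qquad
\sup_{u\in Q}T^{-1}\big|\Sigma_ng^{\otimes2}(\theta_u)-\Sigma_ng^{\otimes2}(\theta_0)\big|\pto0.
\]
\end{lemma}

\begin{lemma}\label{hell}
Let $h^2(x,\theta)=\int\big(p^{1/2}(\Delta,y,x,\theta)-p^{1/2}(\Delta,y,x,\theta_0)\big)^2dy$. Under the assumptions of Theorem~\ref{mle}(ii), each compact $K'\subset\Theta$ admits a $c_0>0$ such that, with probability tending to one,
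\[
\sum_{i=1}^nh^2(X_{i-1}^n,\theta)\ge c_0|\delta_n(\theta-\theta_0)|^2\qquad\text{for all }\theta\in K'.
\]
\end{lemma}

\begin{lemma}\label{clt}
Under the assumptions of Theorem~\ref{smooth}, with $n\Delta_n^2\to\lambda$,
\[
\big(\sqrt T\,G_{n,\alpha}(\theta_0),\ \sqrt n\,G_{n,\beta}(\theta_0)\big)\dto(Y_1,\ Y_2+Y_3).
\]
In the cases listed before \eqref{var}, that convergence holds with $\theta_0$ in place of $\hat\theta_n$.
\end{lemma}

\subsection{Proofs of Main Theorems}
\begin{proof}[\textbf{Proof of Theorem~\ref{main}}]
The sequences $C_n$ and $S_n$ are bounded, by Assumption~\ref{rough}(i) and Lemma~\ref{density}(iii).

(i) Under \eqref{S}, $S_n^{-1}$ is eventually bounded. By Lemma~\ref{local}, we can choose $r_n\to\infty$ so slowly that $\sup_{|u|\le r_n}|\partial_uH_n(u)+S_n|\pto0$. With probability tending to one, the map $u\mapsto u+S_n^{-1}H_n(u)$ has Lipschitz constant at most $\frac12$ on the ball $|u|\le r_n$, and $|S_n^{-1}H_n(0)|\le r_n/2$. It is then a contraction of the ball into itself. Its fixed point $\hat u_n$ is measurable, is the only zero of $H_n$ in the ball, and satisfies $|\hat u_n|\le2|S_n^{-1}H_n(0)|=O_P(1)$. Every rate optimal root lies in the ball with probability tending to one. The expansion follows from $0=H_n(0)-S_n\hat u_n+o_P(1)$.

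For (ii) and (iii) it suffices to consider subsequences along which $S_n\to S_\infty$ and $C_n\to C_\infty$, where $C_\infty$ is positive definite. Since $\Delta^{-1}\pi(|m|^2)\to0$, the function $\bar g$ satisfies \eqref{lind} and $\Delta^{-1}\EE_\pi\bar g^{\otimes2}\to C_\infty$. By Lemma~\ref{array}, the martingale $T^{-1/2}\Sigma_n\bar g(\theta_0)$ satisfies the conditional Lindeberg condition, and its conditional variance tends to $C_\infty$. Hence \cite[Corollary~3.1 and Theorem~2.23]{HH} give
\begin{equation}\label{mclt}
H_n(0)\dto\cN_d(0,C_\infty),\qquad T^{-1}\Sigma_ng^{\otimes2}(\theta_0)\pto C_\infty.
\end{equation}

(ii) If \eqref{S} fails, choose the subsequence so that $v^\star S_\infty=0$ for some $v\ne0$. A root $\hat u_n=O_P(1)$ would satisfy $0=v^\star H_n(\hat u_n)=v^\star H_n(0)+o_P(1)$, by Lemma~\ref{local}. This contradicts \eqref{mclt}.

(iii) Combine (i), \eqref{mclt} and Lemma~\ref{local}, noting that $\partial_uH_n(u)=\nabla G_n(\theta_u)$.

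(iv) Suppose that \eqref{eff} holds. Then $M_n$ is bounded, $C_n=M_n\cI M_n^\star+o(1)$ and $S_n=M_n\cI+o(1)$. Thus $M_n^{-1}$ is eventually bounded, \eqref{S} holds, and
\begin{equation}\label{sand}
S_n^{-1}C_n(S_n^\star)^{-1}\to\cI^{-1}.
\end{equation}
By (iii), $\hat\theta_n$ is efficient. Conversely, an efficient estimator is rate optimal, so (ii) and (iii) imply \eqref{sand}. With $M_n=S_n\cI^{-1}$ we obtain
\[
\Delta^{-1}\EE_\pi(g-M_n\ell)^{\otimes2}=C_n-S_n\cI^{-1}S_n^\star+o(1)\to0.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{mle}}]
Lemma~\ref{density}(i) gives Assumption~\ref{rough} and \eqref{lind}. Lemma~\ref{density}(iii) gives \eqref{eff} and $S_n,C_n\to\cI$. This proves (i).

For (ii), choose a compact $K'\subset\Theta$ whose interior contains $K$. Let $\Omega_n'$ be the intersection of $\Omega_n$ with the event in Lemma~\ref{hell}. Successive conditioning shows that $Z_n^{1/2}(u)/\prod_i(1-\frac12h^2(X_{i-1}^n,\theta_u))$ has mean one. Hence
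\[
\mathbf E_0\big(\one_{\Omega_n'}Z_n^{1/2}(u)\big)\le e^{-c_0|u|^2/2}\qquad\text{for }\theta_u\in K'.
\]
For large $n$, every unit lattice cube $Q$ that meets $\delta_n(K-\theta_0)$ lies in $\delta_n(K'-\theta_0)$. By Lemma~\ref{sob}(i), \eqref{Xi} and the Cauchy--Schwarz inequality,
\[
\mathbf E_0\Big(\one_{\Omega_n'}\sup_QZ_n^{3/4}\Big)
\le C\int_Q\big(\mathbf E_0\one_{\Omega_n'}Z_n^{1/2}\big)^{1/2}\big(\mathbf E_u\one_{\Omega_n}\Xi_n^{2d}\big)^{1/2}du
\le C\int_Qe^{-c_0|u|^2/4}du.
\]
The rescaled maximiser $\hat u_n$ satisfies $Z_n(\hat u_n)\ge1$. Summing over the cubes gives
\[
\PP\big(\Omega_n'\cap\{|\hat u_n|>r\}\big)\le C\int_{|u|>r-\sqrt d}e^{-c_0|u|^2/4}du.
\]
The maximiser is therefore rate optimal. With probability tending to one it is interior to $K$, and hence a root of the score. Parts (i) and (iv) of Theorem~\ref{main} complete the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{smooth}}]
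Passing to subsequences, we may assume that $n\Delta_n^2\to\lambda$. Put $f(t,y,x,\alpha)=g_\beta(t,y,x,(\alpha,\beta_0))$. By Condition~\ref{cond},
\[
\cL_{(\tilde\alpha,\beta_0)}f(0,x,x,\alpha)=\tfrac12b^2(x,\beta_0)\,\partial_y^2f(0,x,x,\alpha),
\]
which does not depend on $\tilde\alpha$. So the lower left block of $B$ is zero, and $B_1,B_2$ are invertible. Together with \eqref{diag}, it also shows that $(\partial_t+\cL_{\theta_0})f(0,x,x,\alpha)=0$ for \emph{all} $\alpha$.

These identities, and those of Condition~\ref{cond} with $\tilde\alpha=\alpha_0$, may be differentiated in $\alpha$. Let $\phi$ be a coordinate of $\partial_\alpha^kf$. At $t=0$, the function $\phi$ vanishes for $y\in\cM_1(x,\theta_0)$, while $\phi$, $\partial_y\phi$ and $(\partial_t+\cL_{\theta_0})\phi$ vanish for $y=x$. Hence $(\partial_t+\cL_{\theta_0})\phi^2$ vanishes at $(0,x,x,\alpha)$ too. Two applications of Dynkin's formula give, locally uniformly in $\alpha$,
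\begin{equation}\label{small}
|\EE_x\phi(\Delta,X_\Delta,x,\alpha)|+\EE_x\phi^2(\Delta,X_\Delta,x,\alpha)\le\Delta^2R(x).
\end{equation}
Separating the martingale part, we find $\|\partial_\alpha^kG_{n,\beta}(\alpha,\beta_0)\|_{L^2}\le C(\Delta+n^{-1/2})=o(\sqrt\Delta)$. By Lemma~\ref{sob}(i), $\partial_\alpha G_{n,\beta}(\alpha,\beta_0)=o_P(\sqrt\Delta)$ uniformly near $\alpha_0$. Since $\hat\alpha_n-\alpha_0=O_P(T^{-1/2})$ by \eqref{slow},
\[
G_{n,\beta}(\hat\alpha_n,\beta_0)=G_{n,\beta}(\theta_0)+o_P(n^{-1/2}).
\]
Now expand in $\beta$ with $\hat\alpha_n$ held fixed. Proposition~\ref{known} gives
\[
0=G_{n,\beta}(\theta_0)+o_P(n^{-1/2})+(B_2+o_P(1))(\hat\beta_n-\beta_0).
\]
Thus $\hat\beta_n-\beta_0=O_P(n^{-1/2})$ by Lemma~\ref{clt}, and consequently
\[
0=G_{n,\alpha}(\theta_0)+(B_1+o_P(1))(\hat\alpha_n-\alpha_0)+O_P(n^{-1/2}).
\]
The joint limit follows from Lemma~\ref{clt}.

It remains to prove \eqref{var}. By \eqref{diag}, all parameter derivatives of $g$ have second moments of order $\Delta$. Apply Lemma~\ref{sob}(i) to each summand, using this bound for $\partial_\beta g_\beta$ and \eqref{small} for $\partial_\alpha f$. With the data arguments suppressed, the mean value theorem yields
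\[
\frac1{n\Delta^2}\sum_{i=1}^n|g_\beta(\hat\theta_n)-g_\beta(\theta_0)|^2
=O_P(\Delta^{-1})|\hat\beta_n-\beta_0|^2+O_P(1)|\hat\alpha_n-\alpha_0|^2=O_P(T^{-1}).
\]
The last assertion of Lemma~\ref{clt} now gives \eqref{var}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{nec}}]
For $v\in\RR^d$, let $f(y,x)=v^\star g(0,y,x,\theta)$. By \eqref{diag},
\[
v^\star C(\theta)v=\int\Big(b^2(x,\beta)f'(x,x)^2+\int f(\tau_\theta(x,z),x)^2\nu_\theta(dz)\Big)\pi_\theta(dx).
\]
Since $f$ is smooth and $\pi_\theta$ has full support,
\begin{equation}\label{ker}
v\in\ker C(\theta)\iff f'(x,x)=0\text{ and }f(y,x)=0\text{ for all }x\in\cX,\ y\in\cM_1(x).
\end{equation}
For such $v$, we have $\cL_{\theta'}f(x,x)=\frac12b^2(x,\beta')f''(x,x)$ for every $\theta'$. Hence
\begin{equation}\label{vB}
v^\star B(\theta)=\Big(0,\ -\frac12\int f''(x,x)\,\partial_\beta b^2(x,\beta)\,\pi_\theta(dx)\Big).
\end{equation}
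So $\ker C(\theta)$ is contained in the $d_2$-dimensional space spanned by the last $d_2$ rows of $B(\theta)^{-1}$. By \eqref{slow}, the convergence in (ii) holds at $\theta_0$ exactly when these rows belong to $\ker C(\theta_0)$. Therefore (ii) and (iii) are equivalent.

Assume (iii), fix $\theta_0$, and put $\tilde C(\theta)=\int\cL_{\theta_0}(g^{\otimes2})(0,x,x,\theta)\,\pi_{\theta_0}(dx)$. This matrix is $\cC^\infty$ in $\theta$. Because $\cM_1$ does not depend on the parameter, its kernel is again given by \eqref{ker}. It thus has constant rank $d_1$, and its kernel has a smooth basis near $\theta_0$. Take this basis as the last $d_2$ rows of $M(\theta)$, and complete it to an invertible matrix by constant rows. This proves (iv).

The function $Mg$ in (iv) satisfies Assumption~\ref{smoothg} on its neighbourhood, so Theorem~\ref{smooth} gives (i). Finally, (i) implies (ii).
\end{proof}

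\begin{proof}[\textbf{Proof of Theorem~\ref{bound}}]
Let $v\in\ker C(\theta_0)$, with $f$ as in the preceding proof. If $x\notin\cO$, there are $x_k\to x$ and $y_k\in\cM_1(x_k)$ with $0<|y_k-x_k|\to0$. We have $f(x_k,x_k)=f'(x_k,x_k)=f(y_k,x_k)=0$, so $f''(\cdot,x_k)$ has a zero between $x_k$ and $y_k$. Hence $f''(x,x)=0$, and the integral in \eqref{vB} extends over $\cO$ only.

(i) Suppose that $\cI_\cO u=0$, and let $\tilde u=(0,u)\in\RR^d$. Then $(\partial_\beta b^2)u=0$ on $\cO$, so $v^\star B\tilde u=0$ for all $v\in\ker C(\theta_0)$. By hypothesis and \eqref{slow}, we may take the last $d_2$ rows of $B^{-1}$ for $v^\star$. This gives $u=0$.

(ii) Put $\tilde\gamma(x)=-B_2^{-1}\gamma''(x,x)$. It vanishes outside $\cO$, and $\frac12\int\tilde\gamma\,\partial_\beta b^2\,d\pi=I_{d_2}$ by \eqref{vB}. Expanding the square shows that the limit covariance matrix equals
\[
\cI_\cO^{-1}+\frac12\int_\cO b^4\Big(\tilde\gamma-\cI_\cO^{-1}\frac{(\partial_\beta b^2)^\star}{b^4}\Big)^{\otimes2}d\pi
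+B_2^{-1}\big(D_3+\operatorname{Var}Y_3\big)(B_2^\star)^{-1}.
\]
This proves the lower bound. The same identity holds with $\cX$ and $\cI_2$ in place of $\cO$ and $\cI_\cO$. Thus the covariance matrix is $\cI_2^{-1}$ exactly when the integral in that version, $D_3$ and $\operatorname{Var}Y_3=\one_{\{\lambda>0\}}\int y^{\otimes2}\Pi(dy)$ all vanish. By continuity and the full support of $\pi$, these are the three stated conditions. When they hold, $Y_3=0$ and the limit is normal.

(iii) Let $\chi\in\cC_c^\infty(\cO)$ with $0\le\chi\le1$. By compactness, there is an $\varepsilon>0$ such that no jump from $\operatorname{supp}\chi$ has absolute size in $(0,\varepsilon)$. Choose $\phi\in\cC_c^\infty(-\varepsilon,\varepsilon)$ with $\phi(w)=w^2$ near $0$, and set
\[
g_\beta(t,y,x,\theta)=\chi(x)\frac{\partial_\beta b^2(x,\beta_0)^\star}{2b^4(x,\beta_0)}\big(\phi(y-x)-tb^2(x,\beta)\big).
\]
Condition~\ref{cond} holds, and Dynkin's formula gives Assumption~\ref{smoothg}(i) with $\kappa_0=2$. We have $D_3=0$ and $Y_3=0$. The matrices $-B_2$ and $D_2$ are obtained by inserting the weights $\chi$ and $\chi^2$ in the integral $\cI_2$, so both tend to $\cI_\cO$ as $\chi\uparrow\one_\cO$. Once $B_2$ is invertible, so is the block triangular matrix $B=\partial_\theta A(\theta_0)$. Then $\theta_0$ is an isolated zero of $A$, as required.
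\end{proof}

\subsection{Proofs of Main Lemmas}
\begin{proof}[\textbf{Proof of Lemma~\ref{density}}]
Put $t_0=0$ and $t_{J+1}=\Delta$. Consider the complete data consisting of $J$, the triples $(t_i,X_{t_i-},w_i)$ for $i\le J$, and $X_\Delta$. With respect to a $\sigma$-finite measure that does not involve $\theta$, they have the density
\[
\tilde p=e^{-\Delta\nu_\theta(\RR)}\prod_{i=1}^{J+1}p^0_{t_i-t_{i-1}}(X_{t_i-},X_{t_{i-1}},\theta)\prod_{i=1}^J\varphi(X_{t_i-},w_i,\theta),
\]
where $p^0$ is the diffusion density of Lemma~\ref{diffdens}. The intensity $\nu_\theta(\RR)=\int\varphi\,d\eta_x$ is smooth by Lemma~\ref{sob}(ii).

In this proof, $O(\varepsilon)$ denotes a variable whose conditional $L^r$-norm, given the jump times, is at most $\varepsilon C^JR(x)$ for each $r$. Lemmas~\ref{paths} and \ref{diffdens} give
\[
\nabla^k\log\tilde p=\sum_{i=1}^J\nabla^k\log\varphi(X_{t_i-},w_i,\theta)+O(\sqrt\Delta).
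\]
The sum is $O(1)$ and is empty when $J=0$. Since $\PP(J=j)\le(C\Delta)^j/j!$, it follows that $\EE_x^\theta|\nabla^k\log\tilde p|^r\le\Delta R(x)$ for all $r\ge2$. This family of bounds is preserved under sums and products, because $|U_1\cdots U_j|^r\le\sum_i|U_i|^{jr}$. It therefore holds for $\nabla^k\tilde p/\tilde p$.

By Fubini's theorem and Lemma~\ref{sob}(ii), the marginal density $p$ of $X_\Delta$ is smooth in $\theta$ for almost every $y$, and may be differentiated under the integral sign. The exceptional set is measurable in $(y,x)$ and does not depend on $\theta$. Put $p=1$ there. The term $J=0$ makes $p$ positive, and
\[
\nabla^kp/p=\EE_x^\theta(\nabla^k\tilde p/\tilde p\mid X_\Delta).
\]
Jensen's inequality gives the first bound in (i). The second follows because $\nabla^k\log p$ is a polynomial without constant term in these ratios. Differentiating $\int p\,dy=1$ gives $\EE_x^\theta s=0$.

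Let $\tilde s=(\nabla\log\tilde p)^\star$. By Lemma~\ref{diffdens}, $\tilde s-\ell$ is $O(\Delta)$ on $\{J=0\}$, $O(\sqrt\Delta)$ on $\{J=1\}$, and $O(1)$ on $\{J\ge2\}$. Hence
\begin{equation}\label{complete}
\EE_x^\theta|\tilde s-\ell|^2\le\Delta^2R(x),
\end{equation}
which implies (ii).

For (iii), put $\xi=W_\Delta/\sqrt\Delta$. On $\{J=0\}$ we have $X_\Delta-x=b\sqrt\Delta\,\xi+O(\Delta)$, so
\begin{equation}\label{gauss}
\Delta^{-1/2}\ell=\begin{pmatrix}(\partial_\alpha a)^\star\xi/b\\(\partial_\beta b)^\star(\xi^2-1)/b\end{pmatrix}+O(\sqrt\Delta).
\end{equation}
This yields $\cI_2$ and the first term of $\cI_1$. Let $\pi F$ denote the measure $\pi(dx)F(x,dw)$. By stationarity and the compensation formula, $\EE_\pi\sum_{i\le J}\phi(X_{t_i-},w_i)=\Delta\,\pi F(\phi)$ for Borel $\phi\ge0$. Thus
\begin{equation}\label{comp}
\Delta^{-1}\EE_\pi\big(\phi(X_{t_1-},w_1)\one_{\{J=1\}}\big)\le\pi F(\phi).
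\end{equation}
For bounded $\phi$ the two sides differ by at most $C\Delta$. By truncation, the left side converges to the right side for every $\pi F$-integrable $\phi$. Applying this to $\psi^{\otimes2}$ proves the first claim.

Given $\varepsilon>0$, choose $\psi_\varepsilon\in\cC_c^\infty(\RR\times(\RR\setminus\{0\}))$ with $\pi F(|\psi-\psi_\varepsilon|^2)<\varepsilon$. Put
\[
f(y,x)=\ell^0(y,x)\one_{\{|y-x|\le\Delta^{1/3}\}}+\begin{pmatrix}\psi_\varepsilon(x,y-x)\\0\end{pmatrix}.
\]
The first term is bounded by $\Delta^{1/6}R(x)$. On $\{J=0\}$ and for small $\Delta$, we have $f=\ell$ unless $|X_\Delta-x|>\Delta^{1/3}$. That event has conditional probability at most $\Delta^rR(x)$ for every $r$. On $\{J=1\}$,
\[
|f-\ell|\le|\psi_\varepsilon-\psi|(X_{t_1-},w_1)+O(\Delta^{1/6}).
\]
The event $\{J\ge2\}$ contributes at most $C\Delta^2$ to $\EE_\pi|f-\ell|^2$. By \eqref{comp}, $\limsup\Delta^{-1}\EE_\pi|f-\ell|^2\le\varepsilon$. Finally, $s$ is the orthogonal projection of $\tilde s$ onto the functions of $(X_0,X_\Delta)$. In the stationary $L^2$-norm, therefore,
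\[
\|s-\ell\|\le\|f-\tilde s\|+\|\tilde s-\ell\|\le\|f-\ell\|+2\|\tilde s-\ell\|.
\]
Use \eqref{complete} and let $\varepsilon\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{array}}]
By truncation and the moment bounds, we may assume that $|f_n|\le1$. The transition laws $P_1(x,\cdot)$ are mutually equivalent by Lemma~\ref{density}. Doob's theorem \cite{KS} states that a chain with equivalent transition laws and an invariant law converges to that law in total variation from every starting point. Hence $\|P_t(x,\cdot)-\pi\|_{\rm TV}\to0$ for every $x$.

For the stationary process, the covariance of $f_n(X_0)$ and $f_n(X_t)$ is at most $2\int\|P_t(x,\cdot)-\pi\|_{\rm TV}\,\pi(dx)$ in absolute value. This tends to zero and does not depend on $n$. Since $T\to\infty$, the variance of the average tends to zero. For a general initial law, discard the observations before a fixed time $t$, which changes the average by $O(t/T)+O(1/n)$. The law of the remaining path is arbitrarily close to the stationary law in total variation when $t$ is large.
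\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{moments}}]
By Lemmas~\ref{density}(i) and \ref{sob}(ii), $m=\int gp\,dy$ may be differentiated under the integral sign. In Leibniz' formula, every term in which $p$ is differentiated is at most $\Delta R(x)$, by the Cauchy--Schwarz inequality. So
\[
\nabla m=\EE_x^\theta\nabla g+\EE_x^\theta(gs^\star),\qquad|\nabla^km-\EE_x^\theta\nabla^kg|\le\Delta R(x).
\]
In particular $|\nabla^km|\le\sqrt\Delta R(x)$, and (i) follows.

For (ii), let $\EE_x^\theta(|f|^2+|f|^r)\le\Delta R(x)$ with $r\ge2$, and put $\bar f=f-\EE_x^\theta f$. Multiply the $i$th term of $\Sigma_n\bar f(\theta_u)$ by the indicator of $\{\sum_{j\le i}(1+|X_{j-1}^n|)^{m_0}\le Ln\}$. These indicators are predictable and equal one on $\Omega_n$. For large $m_0$, the conditional second and $r$th moments of the resulting $\mathbf P_u$-martingale differences sum to at most $CT$. Rosenthal's inequality \cite[Theorem~2.12]{HH} gives
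\[
\|\one_{\Omega_n}\Sigma_n\bar f(\theta_u)\|_{L^r(\mathbf P_u)}\le C\sqrt T.
\]
Now $\partial_u^kH_n(u)=T^{-(k+1)/2}\Sigma_n\nabla^kg(\theta_u)$. Apply the last bound to $f=\nabla^kg$ with $r=2$, or with any $r$ when $g=s$. By (i), the sum of the conditional means is at most $CT$ on $\Omega_n$, and it is zero for $k=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{local}}]
We first bound the likelihood ratio from below. Apply Lemma~\ref{sob}(i) to the field $Z_n\,\partial_u^3\log Z_n$. By \eqref{Xi} and by \eqref{Hk} for the score,
\[
\mathbf E_0\Big(\one_{\Omega_n}\sup_QZ_n|\partial_u^3\log Z_n|\Big)
\le C\sum_{k=3}^{d+3}\int_Q\mathbf E_u\big(\one_{\Omega_n}\Xi_n^d\,|\partial_u^k\log Z_n|\big)du\le CT^{-1/2}.
\]
Let $\Lambda_n$ be the second-order Taylor polynomial of $\log Z_n$ at $0$. By \eqref{Hk} at $u=0$, $\sup_Q|\Lambda_n|=O_P(1)$. Suppose that $|\log Z_n-\Lambda_n|$ reaches $1$ in $Q$, and take the first such point on a ray from the origin. Up to that point, $Z_n\ge\exp(-1-\sup_Q|\Lambda_n|)$. Taylor's formula then gives
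\[
1\le C\exp\Big(1+\sup_Q|\Lambda_n|\Big)\sup_QZ_n|\partial_u^3\log Z_n|.
\]
The right side is $o_P(1)$, so this event has vanishing probability. Hence $\sup_QZ_n^{-1}=O_P(1)$.

For any smooth random field $\Phi_n$, Lemma~\ref{sob}(i) yields
\[
\sup_Q|\Phi_n|\le C\Big(\sup_QZ_n^{-1}\Big)\sum_{k=0}^d\int_QZ_n|\partial_u^k\Phi_n|\,du.
\]
Therefore $\sup_Q|\Phi_n|\pto0$ as soon as
\begin{equation}\label{transfer}
\sup_{u\in Q}\mathbf E_u\big(\one_{\Omega_n}|\partial_u^k\Phi_n(u)|\big)\to0\qquad\text{for }k\le d.
\end{equation}
Take $\Phi_n(u)=T^{-1}\partial_u\Sigma_ng^{\otimes2}(\theta_u)$. Since $\EE_x^\theta|\nabla^j(g^{\otimes2})|\le\Delta R(x)$, the predictable indicators of the preceding proof bound the expectation in \eqref{transfer} by $CT^{-(k+1)/2}$. This proves the last claim of the lemma.

Replacing $g$ by $\bar g$ changes $H_n$ by $O_P((n\Delta^{2\kappa-1})^{1/2})$ and $\partial_uH_n$ by $O_P(\Delta^{\kappa-1})$, uniformly on $Q$. Both tend to zero, because $n\Delta^{2\kappa-1}=T\Delta^{2\kappa-2}\to0$. We may thus form $H_n$ from $\bar g$. Then \eqref{Hk} gives $H_n(0)=O_P(1)$, and it gives \eqref{transfer} for $\Phi_n=\partial_u^2H_n$. It remains to consider $\partial_uH_n(0)=T^{-1}\Sigma_n\nabla\bar g(\theta_0)$. Its martingale part is $O_P(T^{-1/2})$. By Lemmas~\ref{moments}(i), \ref{array} and \ref{density}(iii), its predictable part is
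\[
-\Delta^{-1}\EE_\pi(gs^\star)+o_P(1)=-S_n+o_P(1).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{hell}}]
We may take $K'=K_1\times K_2$ convex and containing $\theta_0$. Put $\rho_1=|\alpha-\alpha_0|$ and $\rho_2=|\beta-\beta_0|$. The bounds below are uniform for $\theta\in K'$ and $x$ in bounded sets. We apply the inequality
\[
|\EE_x^\theta f-\EE_xf|\le h(x,\theta)\big(2\EE_x^\theta f^2+2\EE_xf^2\big)^{1/2}
\]
to two kinds of test functions.

For $f\in\cC_c^\infty(\RR)$, Dynkin's formula reads
\[
\EE_x^\theta f(X_\Delta)-f(x)=\Delta\cL_\theta f(x)+\int_0^\Delta(\Delta-t)\,\EE_x^\theta\cL_\theta^2f(X_t)\,dt.
\]
The inner expectation is Lipschitz in $\theta$, uniformly in $t$. Indeed, $|\partial_\theta\cL_\theta^2f|\le R$ by Assumption~\ref{model}, and $\partial_\theta\log p$ is bounded in $L^2$ by Lemma~\ref{density}(i) with step $t$. Since $\EE_x^\theta(f(X_\Delta)-f(x))^2\le C\Delta$, we obtain
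\begin{equation}\label{h1}
Ch(x,\theta)\ge\sqrt\Delta\,\big(|(\cL_{(\alpha,\beta_0)}-\cL_{\theta_0})f(x)|-C\rho_2-C\Delta\rho_1\big).
\end{equation}

Next take $f(y)=\cos((y-x)/\sqrt\Delta)$, so that $\nabla\EE_x^\theta f=\EE_x^\theta(fs^\star)$. Lemma~\ref{density}(i) gives $|\partial_\alpha\EE_x^\theta f|\le C\sqrt\Delta$. Lemma~\ref{density}(ii) and \eqref{gauss} give
\[
\partial_\beta\EE_x^\theta f=\frac{\partial_\beta b}{b}\,\EE\big((\xi^2-1)\cos(b\xi)\big)+O(\sqrt\Delta)=\partial_\beta e^{-b^2/2}+O(\sqrt\Delta).
\]
Integrating along the segment from $\theta_0$ to $\theta$, we obtain
\begin{equation}\label{h2}
Ch(x,\theta)\ge\big|e^{-b^2(x,\beta)/2}-e^{-b^2(x,\beta_0)/2}\big|-C\sqrt\Delta(\rho_1+\rho_2).
\end{equation}

Write $\alpha=\alpha_0+\rho_1v$ with $|v|=1$. The pairs $(\rho_1,v)$ with $\alpha\in K_1$ form a compact set. For $f\in\cC_c^\infty(\RR)$, the quotient $\rho_1^{-1}(\cL_{(\alpha,\beta_0)}-\cL_{\theta_0})f(x)$ extends continuously in $(\rho_1,v,x)$ to $\rho_1=0$, where it equals
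\[
\partial_\alpha a(x)v\,f'(x)+\int\big(f(x+w)-f(x)\big)v^\star\psi(x,w)F(x,dw).
\]
For each $(\rho_1,v)$ it is non-zero for some $f$ and $x$. Otherwise, taking first functions $f$ that vanish near $x$ and then general $f$, we would contradict identifiability if $\rho_1>0$, and $v^\star\cI_1v>0$ if $\rho_1=0$. By compactness, there are $\varepsilon>0$, finitely many functions $f_j$ and bounded open intervals $U_j$ with the following property: for each $\alpha\in K_1$, some $j$ satisfies
\[
|(\cL_{(\alpha,\beta_0)}-\cL_{\theta_0})f_j|\ge\varepsilon\rho_1\quad\text{on }U_j.
\]
The same argument, based on $\cI_2$, provides finitely many intervals such that, for each $\beta\in K_2$, the first term on the right of \eqref{h2} is at least $\varepsilon\rho_2$ on one of them.

By \eqref{lln} and the full support of $\pi$, with probability tending to one each of these intervals contains a fixed positive fraction of the observations. On that event, and for large $n$, $\bar h=(n^{-1}\sum_ih^2(X_{i-1}^n,\theta))^{1/2}$ satisfies
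\[
\sqrt\Delta\,\rho_1\le C\bar h+C\sqrt\Delta\,\rho_2,\qquad\rho_2\le C\bar h+C\sqrt\Delta\,\rho_1
\]
for all $\theta\in K'$. Inserting the first inequality into the second gives $\rho_2\le C\bar h$ for small $\Delta$, and then $\sqrt\Delta\,\rho_1\le C\bar h$. This is the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{clt}}]
Fix $v_1\in\RR^{d_1}$ and $v_2\in\RR^{d_2}$. At $\theta_0$, put $f_1=v_1^\star g_\alpha$, $f_2=v_2^\star g_\beta$, and
\[
\zeta=(n\Delta)^{-1/2}f_1(\Delta,X_\Delta,x)+(n\Delta^2)^{-1/2}f_2(\Delta,X_\Delta,x).
\]
Abbreviate $f_k(0,y,x)$ to $f_k(y)$. For $J\le2$ we condition on the jump times and marks. Here $O(\varepsilon)$ denotes a variable whose conditional $L^r$-norms are at most $\varepsilon$ times a polynomial in $|x|$ and the absolute marks. With $\tau=\tau(x,z_1)$, the Euler approximation between the jumps gives
\[
X_\Delta=\begin{cases}
x+b(x)W_\Delta+O(\Delta),&J=0,\\
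\tau+\partial_x\tau\,b(x)W_{t_1}+b(\tau)(W_\Delta-W_{t_1})+O(\Delta),&J=1,\\
\tau(\tau(x,z_1),z_2)+O(\sqrt\Delta),&J=2.
\end{cases}
\]
By \eqref{diag} and Condition~\ref{cond}, $f_1(x)=f_2(x)=f_2'(x)=f_2(\tau)=0$, and $\partial_tf_2(0,x,x)=-\frac12b^2(x)f_2''(x)$. Taylor's formula therefore shows that
\begin{equation}\label{U}
(n\Delta^j)^{1/2}\zeta=U_j+O(\sqrt\Delta)\quad\text{on }\{J=j\},\qquad j=0,1,2,
\end{equation}
where
\begin{align*}
U_0&=f_1'(x)b(x)\xi+\tfrac12f_2''(x)b^2(x)(\xi^2-1),\\
U_1&=f_1(\tau)+f_2'(\tau)\big(\upsilon\,b^2(x)(\partial_x\tau)^2+(1-\upsilon)b^2(\tau)\big)^{1/2}\xi,\\
U_2&=f_2\big(\tau(\tau(x,z_1),z_2)\big).
\end{align*}
In each case $\xi$ is conditionally standard normal, and $\upsilon=t_1/\Delta$ is uniform on $(0,1)$ given $J=1$.

We have the scaling identity $\lambda e_1(r)=e_\lambda(\sqrt\lambda\,r)$ and the bounds $|e_\lambda'(r)|\le|r|$ and $|e_\lambda(r)|\le r^2/2$. Moreover, $|e_{\lambda_n}(r)-e_\lambda(r)|\le o(1)(1+|r|^3)$ whenever $\lambda_n\to\lambda\in[0,\infty]$. Apply these facts on $\{J=j\}$ with $\lambda_n=n\Delta^j$, which tends to $\infty$, $\infty$ and $\lambda$ for $j=0,1,2$. By Lemma~\ref{paths}, $n\EE_x(\zeta^2\one_{\{J\ge3\}})\le\Delta R(x)$. By Assumption~\ref{smoothg}(i), $n|\EE_x\zeta|\le o(1)R(x)$. Altogether,
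\[
\big|n(\EE_xe^{i\zeta}-1)-\Psi(x)\big|\le o(1)R(x),
\]
where, with expectations taken over $\xi$ and $\upsilon$,
\[
\Psi(x)=-\frac12\EE U_0^2-\frac12\int\EE U_1^2\,\nu(dz_1)+\frac12\iint e_\lambda(U_2)\,\nu(dz_1)\nu(dz_2).
\]
The function $\Psi$ is continuous and of polynomial growth, and
\[
\pi(\Psi)=-\tfrac12v_1^\star D_1v_1-\tfrac12v_2^\star(D_2+D_3)v_2+\int e_\lambda(v_2^\star y)\,\Pi(dy).
\]

Let $\zeta_k$ be the variable $\zeta$ for the $k$th sampling interval, and let $\phi_k=\EE(e^{i\zeta_k}\mid X_{k-1}^n)$. By \eqref{lln}, $\sum_k(\phi_k-1)\pto\pi(\Psi)$ and $\sum_k|\phi_k-1|^2\pto0$. Hence $\prod_k\phi_k\pto e^{\pi(\Psi)}$. For an adapted array, if the product of the conditional characteristic functions converges in probability to a non-zero constant, then the characteristic function of the sum converges to the same constant \cite{jakubowski}. This proves the first assertion.

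For the second, take $v_1=0$ and split $\sum_k\zeta_k^2$ according to the number $j$ of jumps in the interval. The part with $j\ge3$ has mean at most $C\Delta$. For $j\le2$, \eqref{U} and \eqref{lln} show that the sums of conditional means tend to $v_2^\star D_2v_2$, $v_2^\star D_3v_2$ and $\int(v_2^\star y)^2\Pi(dy)$, respectively. The corresponding martingale parts have variance at most $C/(n\Delta^j)$. This settles $j=0,1$, and also $j=2$ if $\lambda=\infty$. If $\lambda=0$, then with probability tending to one no interval contains two jumps. If $\Pi$ is concentrated at $0$, the part with $j=2$ has mean tending to zero.
\end{proof}

\appendix
\section{Auxiliary Results}\label{aux}
\subsection{Inequalities}
\begin{lemma}\label{sob}\leavevmode
\begin{enumerate}
\item If $f$ is smooth on a closed cube $Q\subset\RR^d$, then $\sup_Q|f|\le C\sum_{k=0}^d\int_Q|\partial^kf|$. The constant depends only on the dimensions and the side length.
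\item Let $f(\omega,\theta)$ be measurable in $\omega$ and smooth in $\theta$, and let $\mu$ be $\sigma$-finite. Suppose that $\int_Q\int|\partial_\theta^kf|\,d\mu\,d\theta<\infty$ for all $k$ and all closed cubes $Q\subset\Theta$ with rational vertices. Then $\int f\,d\mu$ is smooth in $\theta$ and may be differentiated under the integral sign.
\end{enumerate}
\end{lemma}

\begin{proof}
In one dimension, $|f(u)|\le|Q|^{-1}\int_Q|f|+\int_Q|f'|$. Applying this in each coordinate gives (i). By (i), each $\sup_Q|\partial_\theta^kf|$ is $\mu$-integrable, so (ii) follows by dominated convergence.
\end{proof}

\begin{lemma}\label{paths}
Put $t_0=0$ and $t_{J+1}=\Delta\le1$. Given $X_0=x$ and the jump times, the variables
\[
\sup_{t\le\Delta}|X_t|\qquad\text{and}\qquad|X_{t_i-}-X_{t_{i-1}}|/\sqrt{t_i-t_{i-1}},\quad1\le i\le J+1,
\]
have $r$th moments at most $C^JR(x)$, for each $r$ and each fixed $\theta$. Under Assumption~\ref{regular}, the bounds are locally uniform in $\theta$.
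\end{lemma}

\begin{proof}
Between the jump times, $X$ is a diffusion whose coefficients have linear growth. The marks are independent with law $\nu_\theta/\nu_\theta(\RR)$, which has moments of all orders, and $|c(x,z,\theta)|\le C(1+|x|)(1+|z|)^C$. So each diffusion stretch and each jump multiplies the $r$th moment of $1+|X|$ by at most a constant. The Burkholder--Davis--Gundy inequality on each stretch gives the claims. Under Assumption~\ref{regular}, $\nu_\theta(\RR)$ is either identically zero or positive and continuous, and all the constants are locally uniform.
\end{proof}

\subsection{Expansion of the Diffusion Density}
\begin{lemma}\label{diffdens}
Under Assumption~\ref{regular}, equation \eqref{sde} without its jump term has a positive transition density $p_t^0(y,x,\theta)$ that is smooth in $\theta$. With $w=y-x$, for $0<t\le\Delta\le1$ and $k\ge1$,
\[
|\nabla^k\log p_t^0|\le\sqrt\Delta\,(1+w^2/t)R(x,y),\qquad
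|(\nabla\log p_\Delta^0)^\star-\ell^0|\le\Delta(1+w^2/\Delta)^2R(x,y).
\]
\end{lemma}

\begin{proof}
Put $\Gamma(y)=\int_0^ydz/b(z)$, $\mu=(a/b-b'/2)\circ\Gamma^{-1}$ and $V=(\mu^2+\mu')/2$. The transformation $\Gamma$ turns the diffusion into one with unit diffusion coefficient and drift $\mu$, which has linear growth. Girsanov's theorem gives the formula of \cite{DF},
\begin{equation}\label{df}
p_t^0=\frac{\phi_t(\Gamma(y)-\Gamma(x))}{b(y)}\exp\Big(\int_x^y\Big(\frac a{b^2}-\frac{b'}{2b}\Big)dz\Big)\,\EE e^{-t\mathcal V}.
\end{equation}
Here $\phi_t$ is the $\cN(0,t)$ density, $W^\circ$ is a standard Brownian bridge, and
\[
\mathcal V=\int_0^1V\big((1-r)\Gamma(x)+r\Gamma(y)+\sqrt t\,W_r^\circ\big)dr.
\]

Since $\mu'\circ\Gamma=a'-ab'/b-bb''/2$, we have $|\mu'|\le C(1+|\mu|)$, and hence $V\ge-C$. All derivatives of $\Gamma$, $\Gamma^{-1}$ and $V$ have polynomial growth. With $W^*=\sup_r|W_r^\circ|$, it follows that
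\[
|\partial_\theta^k\mathcal V|\le R(x,y)(1+W^*)^C\qquad\text{for each }k\ge0.
\]
By Jensen's inequality, $\EE e^{-t\mathcal V}\ge e^{-R(x,y)}$. The probability measure with density $e^{-t\mathcal V}/\EE e^{-t\mathcal V}$ therefore gives the event $\{W^*>r\}$ mass at most $\min(1,2e^{R(x,y)-2r^2})$. Under this measure, every moment of $W^*$ is bounded by some $R(x,y)$. The derivatives of $\log\EE e^{-t\mathcal V}$ are polynomials without constant term in the means, under this measure, of products of the variables $t\,\partial_\theta^j\mathcal V$. Hence
\[
|\partial_\theta^k\log\EE e^{-t\mathcal V}|\le tR(x,y)\qquad\text{for }k\ge1.
\]

The first factor in \eqref{df} does not involve $\alpha$. So every derivative of $\log p_t^0$ that contains $\partial_\alpha$ is bounded by $(|w|+t)R(x,y)$, and every pure $\beta$-derivative is bounded by $(1+w^2/t)R(x,y)$. As $|w|\le\sqrt t\,(1+w^2/t)$, the first claim follows. Expanding the coefficients in \eqref{df} at $x$ gives
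\begin{align*}
\Big|\partial_\alpha\log p_t^0-\frac{\partial_\alpha a}{b^2}\,w\Big|&\le(w^2+t)R(x,y),\\
\Big|\partial_\beta\log p_t^0-\frac{\partial_\beta b^2}{2b^4}\Big(\frac{w^2}t-b^2\Big)\Big|&\le\Big(\frac{|w|^3}t+|w|+t\Big)R(x,y).
\end{align*}
With $t=\Delta$, these imply the second claim.
\end{proof}

\end{document}
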